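# High-Dimensional Trend Screening under Gaussian ARMA Errors: The Achievable Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $p$ independent time series of length $T$, finitely many have a nonlinear trend and have to be found. The errors are stationary Gaussian ARMA processes of bounded orders. For the series with a linear trend, their coefficients are unknown and unrestricted. Let a nonlinear series have a fixed, invertible error process with long-run variance $c(\varepsilon)$, which leaves $d\ge1$ pairs of AR and MA orders unused. Let its trend $m$ be fixed and of class $C^{d+1}$. If an explicit functional $J_d(m)$ is positive, the threshold for finding the series is

$$\log p\sim\frac{2d+1}{8}\left(\frac{4TJ_d(m)}{c(\varepsilon)}\right)^{1/(2d+1)}.$$

Below it, a procedure that knows only the order bounds selects exactly. Above it, no rule has the Sure Screening property with a list of bounded length.

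## Introduction

Before many time series are clustered, it is useful to know which of them have a constant, a linear or a nonlinear trend. Feo (2021) proposes a two-stage procedure for this task, based on a kernel estimator of the first derivative of the trend. Its consistency is stated for $p=o(T^{1/2}/\log T)$ series with strongly mixing errors, finitely many of which have a nonlinear trend. Two questions are left open there: how far the dimensionality can be increased, and whether screening can be turned into selection.

This paper answers both questions for Gaussian ARMA errors, one of the two error models simulated in that thesis. Each series has its own unknown coefficients, and only upper bounds on the orders are given.

With Gaussian, geometrically mixing errors, one might expect any $\log p=o(T)$ to be achievable. This is true when an order bound is attained by the errors of the series being sought. *A single unused pair of orders lowers the limit for $\log p$ to order $T^{1/3}$, and $d$ unused pairs lower it to order $T^{1/(2d+1)}$.* The reason is that another series can spend the unused orders on nearly cancelling roots close to one, and so imitate the trend.

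The threshold is obtained with its exact constant, for every $C^{d+1}$ trend with $J_d(m)>0$. For $d=1$ this covers every nonlinear $C^2$ trend, and

$$J_1(m)=\frac12\int_0^1\!\!\int_0^1\big(m'(x)-m'(y)\big)^2dx\,dy .$$

Up to a kernel constant, this is the limit of Feo's screening statistic $\hat I_D(x)$, averaged over $x$. The feature chosen in the thesis therefore governs the limit of every procedure. For $d\ge2$, sinusoids have $J_d(m)=0$, and their threshold falls to $p\asymp T$.

Chapter 1 reviews the closest works and introduces the setting and the procedure. Chapter 2 states the results. The proofs are in the Appendices.

## Chapter 1. The proposal

### 1.1 Recent works on testing for trends

The procedure of Feo (2021) is applied to financial data by Feo et al. (2022). Trends of many series are also tested or clustered by Zhang (2013), Chen and Wu (2019) and Khismatullina and Vogt (2022). These works give sufficient conditions for particular procedures.

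Enikeeva et al. (2020) find the detection boundary for a bump in a fixed Gaussian ARMA noise without common roots. There the dependence acts through the spectral density at zero.

The closest negative results are those of Preinerstorfer and Pötscher (2016) and Pötscher and Preinerstorfer (2019). They show that many autocorrelation robust trend tests have severe size distortions, because stationary spectra can concentrate at single frequencies. That mechanism is used in Theorem 4. Their results concern regression coefficients at a fixed significance level, and do not give the rate at which evidence for a nonparametric trend can grow.

The order $T^{1/(2d+1)}$ is familiar as the accumulated error of a recursive filter tracking a smooth function; see Gijbels et al. (1999) and Khasminskii and Liptser (2002). Proposition 2 turns such a filter into a least favourable stationary process. The main new step is the converse, Lemma 3: no member of the whole ARMA family does better, even in the constant. To the best of the author's knowledge, the resulting threshold is new.

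### 1.2 General settings

The observations are

$$Y_{it}=m_i(t/T)+\varepsilon_{it},\qquad i=1,\dots,p;\quad t=1,\dots,T.$$

Let $\mathcal L$ be either the space of affine functions (the Lin/NoLin problem) or the space of constants (the Trend/NoTrend problem). A series is called *null* if $m_i\in\mathcal L$, and a *signal* otherwise. For a function $g$, write $\boldsymbol g=(g(t/T))_{t=1}^T$.

Let $\mathcal S_q$ be the set of real polynomials $\prod_{j=1}^q(1-\rho_jz)$ with all $|\rho_j|\le1$. Such a polynomial is *stable* if all $|\rho_j|<1$.

Fix order bounds $q_1,q_2$ and put $r=\max(q_1,q_2)$. For a stable $A\in\mathcal S_{q_1}$ and any $M\in\mathcal S_{q_2}$, let $\Sigma(A,M)$ be the $T\times T$ covariance matrix of the stationary solution of $A(B)\varepsilon_t=M(B)\eta_t$. Here $B$ is the backshift and the $\eta_t$ are i.i.d. $N(0,1)$. The family of null densities is

$$\mathcal N_T=\big\{N(\boldsymbol\ell,\sigma^2\Sigma(A,M)):\ \ell\in\mathcal L,\ \sigma>0,\ A\in\mathcal S_{q_1}\text{ stable},\ M\in\mathcal S_{q_2}\big\}.$$

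### 1.3 The proposed procedure

For $0\le k\le T$, consider the densities $N(\boldsymbol g,\sigma^2\Sigma(A,M))$ in which $g$ is a polynomial of degree at most $k$, written in the Chebyshev basis of $[0,1]$. Their parameters are $\sigma$ and the free coefficients of $g$, $A$ and $M$. Let $\mathcal G_k$ be the finite set of those whose $k+q_1+q_2+2$ parameters all lie in $T^{-2}\mathbb Z\cap[-T,T]$. Define

$$\bar f=\sum_{k=0}^T(4T^3+2)^{-(k+q_1+q_2+2)}\sum_{f\in\mathcal G_k}f,\qquad \Lambda(y)=\log\frac{\bar f(y)}{\sup_{f\in\mathcal N_T}f(y)}.$$

Counting the grid points shows that $\int\bar f\le1$. Dividing a mixture by the maximized null likelihood is a standard device; see Wasserman et al. (2020).

> **Algorithm.** Select HD Time Series by Trend
>
> 1. Choose an integer $1\le s\le p$. The choice $s=1$ gives selection, and larger values give screening.
> 2. Compute $\Lambda(Y_i)$ for $i=1,\dots,p$.
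> 3. Return $\hat{\mathcal I}=\{i:\Lambda(Y_i)>\log(pT/s)\}$.

The procedure serves to show what is achievable. No claim of computational efficiency is made.

## Chapter 2. Theoretical results

### 2.1 Assumptions

Let $\mathcal A_d$ be the set of real monic polynomials of degree $d$ with all roots on the imaginary axis. With $D$ denoting differentiation, put

$$J_d(m)=\inf_{a\in\mathcal A_d,\ \ell\in\mathcal L}\int_0^1\big[a(D)(m-\ell)\big]^2du.$$

**(A1)** The series are independent. Each null series has a density in $\mathcal N_T$, which may depend on $i$ and $T$ in any way. The number of signals is fixed, and their index set $\mathcal I$ is unknown.

The remaining assumptions concern a signal. Its density is denoted by $f_0$, and all the quantities below may differ between signals.

**(A2)** The errors satisfy $A_0(B)\varepsilon_t=\sigma M_0(B)\eta_t$. The polynomials $A_0\in\mathcal S_{q_1}$ and $M_0\in\mathcal S_{q_2}$ are stable and coprime, and $A_0$, $M_0$ and $\sigma>0$ do not depend on $T$. Put

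$$d=\min(q_1-\deg A_0,\ q_2-\deg M_0),\qquad c(\varepsilon)=\sigma^2M_0(1)^2/A_0(1)^2.$$

**(A3)** The trend is $\theta m$, where $m\in C^{d+1}[0,1]$ is fixed and $J_d(m)>0$.

**(A4)** The amplitude $\theta=\theta_T$ satisfies $T^{\gamma-1/2}\le\theta\le1$ for some $\gamma>0$. If $d=0$, then $\theta\to0$.

For $d\le1$, the condition $J_d(m)>0$ only says that $m\notin\mathcal L$. In general it can fail only if $a(D)m\in\mathcal L$ for some $a\in\mathcal A_d$ (see the Preliminaries in the Appendices). For example, $m(u)=e^u$ satisfies (A3) for every $d$.

### 2.2 The critical exponent and its properties

The critical exponent of a signal is

$$K_T=\frac{2d+1}{8}\left(\frac{4T\theta^2J_d(m)}{c(\varepsilon)}\right)^{1/(2d+1)}.$$

Its constant comes from the following extremal problem, whose solutions are known in control theory as the standard forms of minimal integral square error. A real polynomial is called *Hurwitz* if all its roots have negative real part.

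**Proposition 1.** *If $b$ is a monic Hurwitz polynomial of degree $d\ge1$, then*

$$I(b):=\frac1{2\pi}\int_{\mathbb R}\Big|1-\frac{(ix)^d}{b(ix)}\Big|^2dx\ \ge\ \frac d2\,b(0)^{1/d}.$$

*Equality is attained for every prescribed value $b(0)>0$.*

Proposition 2 provides a null series that imitates the signal at a log-likelihood cost of about $K_T$.

**Proposition 2.** *Under (A2)–(A4), for every $\delta>0$ there are $\ell\in\mathcal L$ and, for all large $T$, stable $A\in\mathcal S_{q_1}$ and $M\in\mathcal S_{q_2}$ such that $f_T=N(\theta\boldsymbol\ell,\sigma^2\Sigma(A,M))$ satisfies*

$$P_{f_0}\big(\log(f_0/f_T)(Y)>(1+\delta)K_T\big)\to0.$$

Proposition 3 shows that no cheaper imitation exists, and that $\Lambda$ recovers the whole cost.

**Proposition 3.** *(i) If $f\in\mathcal N_T$, then $P_f(\Lambda(Y)>x)\le e^{-x}$ for all $x$.*

*(ii) Under (A2)–(A4), $\Lambda(Y)/K_T\to1$ in $P_{f_0}$-probability.*

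The three proofs are given in the Appendices.

### 2.3 Consistency and its limit in High-Dimensionality

**Theorem 1.** *Assume (A1)–(A4). Suppose that, for some $\delta>0$, $\log(p/s)\le(1-\delta)K_T$ for every signal. Then the Algorithm satisfies*

$$P\big(\mathcal I\subset\hat{\mathcal I}\ \text{ and }\ |\hat{\mathcal I}\setminus\mathcal I|<s\big)\to1,\tag{2.1}$$

*uniformly in the null densities and in the positions of the signals. In particular, $P(\hat{\mathcal I}=\mathcal I)\to1$ when $s=1$.*

For the converse, let $P_i$ be the law under which the series are independent, series $i$ has density $f_0$, and all the others have one density $f_T\in\mathcal N_T$. A *rule of size $s$* is any possibly randomized function of the data that returns a set $\tilde{\mathcal I}$ of at most $s$ indices. It may depend on $f_0$ and $f_T$.

**Theorem 2.** *Assume (A2)–(A4), and suppose that $\log(p/s)\ge(1+\delta)K_T$ for some $\delta>0$.*

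*(i) There are $f_T\in\mathcal N_T$ such that every rule of size $s$ satisfies*

$$\frac1p\sum_{i=1}^pP_i(i\in\tilde{\mathcal I})\to0.\tag{2.2}$$

*(ii) Let $d\ge1$ and $\theta=1$. There is one infinite sequence of independent series, not depending on $T$, with the following properties. The first series is the signal. All the others are null, with stable AR and MA polynomials within the order bounds. Every rule of size $s$ that is equivariant under relabelling, applied to the first $p$ series, has $\liminf_TP(1\in\tilde{\mathcal I})=0$.*

The proofs are given in the Appendices.

**Remark 1.** Exact selection has the same threshold as Sure Screening (Fan and Lv, 2008) with any list of length $e^{o(K_T)}$. Within the range (A4), the critical amplitude has order $(\log p)^{d+1/2}/\sqrt T$. Each unused pair of orders thus costs one further factor $\log p$.

**Remark 2.** Every series in Theorem 2(ii) has Gaussian, geometrically mixing errors, but the mixing constants are not uniform in $i$. Theorem 1 needs no such uniformity. It does need the Gaussian ARMA form, so it does not cover the general mixing errors of Feo (2021).

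### 2.4 Extensions

Two cases excluded by (A3) and (A4) complete the picture. The first is a fixed trend with no unused pair of orders.

**Theorem 3.** *Assume (A1) and (A2), with one signal, $d=0$ and a fixed trend $m\in C^1[0,1]\setminus\mathcal L$. The Algorithm satisfies (2.1) if $\log(p/s)=o(T)$. There are a constant $C$ and $f_T\in\mathcal N_T$ such that (2.2) holds for every rule of size $s$ if $\log(p/s)\ge CT$.*

The second is a sinusoid with at least two unused pairs.

**Theorem 4.** *Assume (A1) and (A2), with one signal, $d\ge2$ and the fixed trend $a_0\sin(\omega u)$, where $a_0\ne0$ and $\omega>0$. If $p/(sT)\to\infty$, there are $f_T\in\mathcal N_T$ such that (2.2) holds for every rule of size $s$. If $p/(sT)\to0$, a procedure that knows $a_0$ and $\omega$ satisfies (2.1).*

As an example, take the signal simulated in Section 4.2 of Feo (2021). Its trend is $a_0\sin(6\pi u)$, and its errors are ARMA(1,1) with $c(\varepsilon)=1.44$.

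| Order bounds | $d$ | Threshold for selection |
|---|---|---|
| $(1,1)$ | $0$ | $\log p$ of order $T$ |
| $(2,2)$ | $1$ | $\log p\sim\frac38(50\pi^2a_0^2T)^{1/3}$ |
| $(3,3)$ or larger | $\ge2$ | $p$ of order $T$, when the sinusoid is known |

## Conclusions

Under Gaussian ARMA errors, the screening stage can be replaced by exact selection, and for trends satisfying (A3) and (A4) the dimensionality can exceed every power of $T$. Its limit is $\log p\sim K_T$, and the exponent is set by the number of unused ARMA orders.

The thresholds are pointwise in the shape of the trend and in the error law of the signal. They assume finitely many signals, so they do not cover a Trend/NoTrend split in which both groups are large. That case, non-Gaussian innovations and an efficient implementation are left open.

## Appendices

### Preliminaries

The letters $c$ and $C$ denote positive constants not depending on $T$. Put $J=J_d(m)$ and

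$$W=\big(T\theta^2/c(\varepsilon)\big)^{1/(2d+1)},\qquad h=W/T,\qquad \kappa=\min_{x>0}\Big(\frac d2x+Jx^{-2d}\Big).$$

The minimum is attained at $x_*=(4J)^{1/(2d+1)}$, and $2K_T=\kappa W$. By (A4), $W$ exceeds a positive power of $T$, and $h\to0$.

Dividing the data by $\sigma$ changes neither $\mathcal N_T$, nor $K_T$, nor likelihood ratios. Hence $\sigma=1$ is assumed whenever $f_0$ is compared with null densities.

**The functional $J_d$.** Let $\mathcal L_k=\mathcal L$ for even $k$, and $\mathcal L_k=D\mathcal L$ for odd $k$. Each $a\in\mathcal A_d$ is a product of factors $\zeta^2+\omega_j^2$, times $\zeta$ if $d$ is odd. So $a(D)\mathcal L\subset\mathcal L_d$, with equality when all $\omega_j\neq0$. By continuity in the $\omega_j$,

$$J=\inf_{a\in\mathcal A_d}\operatorname{dist}_{L^2}^2\big(a(D)m,\mathcal L_d\big),\tag{1}$$

and the infimum defining $J$ may be restricted to polynomials with simple roots. Since $D^{d-k}\mathcal L_k\subset\mathcal L_d$,

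$$J>0\ \Longrightarrow\ a(D)m\notin\mathcal L_k\quad\text{for all }k\le d\text{ and }a\in\mathcal A_k.\tag{2}$$

Conversely, if $J=0$, divide a minimizing sequence in (1) by $\prod(1+\omega_j^2)$ and pass to a limit. This gives $a(D)m\in\mathcal L$ for some $a\in\mathcal A_k$ with $k\le d$, and hence also for $\zeta^{d-k}a\in\mathcal A_d$.

**ARMA covariance matrices.** A power series $F=\sum F_jz^j$ is identified with the lower triangular $T\times T$ matrix given by $(Fy)_t=\sum_{j<t}F_jy_{t-j}$. This identification respects products.

For a stationary ARMA sample, $A\varepsilon-M\eta$ vanishes at $t>r$ and depends only on $(\eta_t)_{t\le0}$. Therefore

$$\varepsilon=\Psi\eta+L\xi,\qquad \Sigma:=\Sigma(A,M)=\Psi\Psi^\top+LL^\top,\tag{3}$$

where $\Psi=M/A$, and $\xi$ is standard normal, of dimension at most $r$, and independent of $\eta=(\eta_1,\dots,\eta_T)$. As $\det\Psi=1$, it follows that

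$$\varepsilon^\top\Sigma^{-1}\varepsilon\le\|\eta\|^2+\|\xi\|^2,\qquad 1\le\det\Sigma\le\big(1+\sup|A/M|^2\sup|M/A|^2\big)^r,\tag{4}$$

with suprema over the unit circle.

Finally, let $M$ be stable, and let $\tilde y$ be a finitely supported extension of $y\in\mathbb R^T$ to $\mathbb Z$. The Cauchy–Schwarz inequality in the frequency domain gives

$$y^\top\Sigma^{-1}y=\sup_{x\ne0}\frac{\langle y,x\rangle^2}{x^\top\Sigma x}\le\big\|(A/M)(B)\tilde y\big\|^2_{\ell^2(\mathbb Z)}.\tag{5}$$

### Proof of Propositions 1, 2 and 3

**Proof of Proposition 1.** The evaluation of such integrals by the Routh table is classical (Åström, 1970, Chapter 5). The polynomial $b^*(\zeta)=\zeta^db(1/\zeta)$ is Hurwitz, with constant term 1 and leading coefficient $b(0)$. The substitution $x\mapsto-1/x$ gives

$$I(b)=\frac1{2\pi}\int\Big|\frac{b^*(ix)-1}{ix\,b^*(ix)}\Big|^2dx.$$

Routh's theorem (Gantmacher, 1959, Chapter XV) states that a real polynomial of degree $d$ with constant term 1 is Hurwitz exactly when it equals $R_d+R_{d-1}$, where

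$$R_{-1}=0,\quad R_0=1,\quad R_k=\alpha_k\zeta R_{k-1}+R_{k-2},\qquad\alpha_1,\dots,\alpha_d>0.$$

Write $b^*$ in this form, so that $\prod\alpha_k=b(0)$. Put $H_k=R_{k-1}/b^*$ for $1\le k\le d$. Summing the recursion yields

$$\frac{b^*-1}{\zeta b^*}=\sum_k\alpha_kH_k.$$

Let $\Delta=\operatorname{diag}(\alpha_k)$, let $e_d$ be the last unit vector, and let $S$ be the skew-symmetric tridiagonal matrix with ones above the diagonal. The recursion reads $(\zeta\Delta-S+e_de_d^\top)H=e_d$, and the matrix on the left has determinant $b^*(\zeta)$. Thus $\Delta^{1/2}H$ is the Laplace transform of $e^{tF}v$, where

$$F=\Delta^{-1/2}(S-e_de_d^\top)\Delta^{-1/2},\qquad v=\Delta^{-1/2}e_d.$$

The eigenvalues of $F$ are the roots of $b^*$, and $F+F^\top=-2vv^\top$. Hence

$$\int_0^\infty e^{tF}vv^\top e^{tF^\top}dt=-\frac12\int_0^\infty\frac{\mathrm d}{\mathrm dt}\big(e^{tF}e^{tF^\top}\big)dt=\frac12\,\mathrm{Id}.$$

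By Plancherel's theorem, $I(b)=\frac12\sum\alpha_k$. The arithmetic–geometric mean inequality completes the proof, with equality when the $\alpha_k$ coincide. □

**Proof of Proposition 2.**

*Construction.* Fix $J'$ with $J<J'<(1+\delta)J$. Choose $\ell\in\mathcal L$ and $a\in\mathcal A_d$ with simple roots such that $\int_0^1[a(D)(m-\ell)]^2<J'$.

Extend $a(D)(m-\ell)$ to a continuous, compactly supported function $\psi_0$ with $\int\psi_0^2<J'$. Let $g_0$ be the solution of $a(D)g_0=\psi_0$ that equals $m-\ell$ on $[0,1]$. Near $\pm\infty$ it is a trigonometric sum, so all its derivatives are bounded there.

Let $\chi$ be smooth, compactly supported and equal to 1 near zero, and put $g(u)=\chi(u/R)g_0(u)$. For large $R$, the function $g\in C_c^d(\mathbb R)$ extends $m-\ell$, and

$$\int[a(D)g]^2=\int\psi_0^2+O(1/R)<J'.$$

Fix such an $R$. Then fix $\mu>0$ so small that $\psi=a(D+\mu)g$ still has $\int\psi^2<J'$.

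Write $a(\zeta+\mu)=\prod(\zeta+x_j)$. Let $b=\prod(\zeta+\zeta_j)$ be extremal in Proposition 1, with $b(0)=x_*^d$. If $d=0$, take $b=1$ and $I(b)=0$. Define

$$A_1(z)=\prod_{j=1}^d(1-e^{-x_j/T}z),\qquad M_1(z)=\prod_{j=1}^d(1-e^{-\zeta_jh}z),\qquad A=A_0A_1,\quad M=M_0M_1.$$

These polynomials are real and stable, and they respect the order bounds. With $\Sigma=\Sigma(A,M)$, $\Sigma_0=\Sigma(A_0,M_0)$ and $y=\theta(\boldsymbol m-\boldsymbol\ell)$,

$$2\,\mathrm{KL}(f_0,f_T)=\log\frac{\det\Sigma}{\det\Sigma_0}+\big(\operatorname{tr}\Sigma^{-1}\Sigma_0-T\big)+y^\top\Sigma^{-1}y.$$

*The determinant.* Put $G=A_1/M_1$. For $|\lambda|\le\pi$ one has $|1-e^{-\zeta_jh+i\lambda}|\ge c(h+|\lambda|)$, and therefore

$$|G(e^{i\lambda})-1|\le \frac{Ch}{h+|\lambda|}.$$

So $A/M$ is bounded on the circle, while $M/A=O(T^d)$. By (4), the first term is at most $C\log T$.

*The trace.* For each $x$, $G(e^{-ihx})\to(ix)^d/b(ix)$. Since $G(0)=1$, dominated convergence gives

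$$\frac1{2\pi}\int_{-\pi}^\pi|G|^2=1+\frac1{2\pi}\int_{-\pi}^\pi|G-1|^2=1+h\,(I(b)+o(1)).$$

Moreover $E|\sum_{t=1}^T\varepsilon_te^{it\lambda}|^2=T|M_0/A_0|^2(e^{i\lambda})+O(1)$, uniformly in $\lambda$. Apply (5) to $\varepsilon$ extended by zero, and take expectations. This gives

$$\operatorname{tr}\Sigma^{-1}\Sigma_0-T\le W(I(b)+o(1)).$$

*The mean.* Take $\tilde y_t=\theta g(t/T)$ in (5). Uniformly in $t$,

$$A_1(B)\tilde y_t=\theta T^{-d}\big(\psi(t/T)+o(1)\big),$$

and only $O(T)$ terms are nonzero.

The remaining filter is $A_0/M=(A_0(1)/M(1))F$, where $\sum F_j=1$. Expanding each factor $(1-\tau)/(1-\tau z)$ shows that $\sum|F_j|=O(1)$ and $\sum j|F_j|=O(1/h)=o(T)$. As $\psi$ is continuous with compact support, $F(B)$ changes the sequence $\psi(t/T)$ by $o(\sqrt T)$ in $\ell^2$. Since $M(1)\sim M_0(1)h^db(0)$,

$$y^\top\Sigma^{-1}y\le\frac{\theta^2T^{1-2d}(J'+o(1))}{c(\varepsilon)h^{2d}b(0)^2}=W\,\frac{J'+o(1)}{b(0)^2}.$$

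Altogether, $\mathrm{KL}(f_0,f_T)\le(J'/J+o(1))K_T$.

*Concentration.* The eigenvalues $\lambda_j$ of $\Sigma^{-1}\Sigma_0$ are at most $\sup|G|^2\le C$. Under $f_0$, simultaneous diagonalization gives

$$\log(f_0/f_T)=\tfrac12\sum_j\big[\lambda_j(\xi_j+\mu_j)^2-\xi_j^2-\log\lambda_j\big],$$

with constants $\mu_j$ and independent standard normal $\xi_j$. Its variance is $\sum[(\lambda_j-1)^2/2+\lambda_j^2\mu_j^2]$. This is at most a constant times its mean, which is $\frac12\sum[\lambda_j-1-\log\lambda_j+\lambda_j\mu_j^2]$. Chebyshev's inequality completes the proof. □

Three lemmas prepare the proof of Proposition 3. In them, $Y=\theta\boldsymbol m+\varepsilon$ is the signal, built for all $T$ from one sequence $(\eta_t)_{t\in\mathbb Z}$.

Call $A=\prod(1-\rho_jz)\in\mathcal S_{q_1}$ *separated* if each $|\rho_j|$ either equals 1 or is at most $1-T^{-1}\log T$. Let $Q_T$ be the infimum of $\|e\|^2$ over all separated $A$, all $M\in\mathcal S_{q_2}$, $\ell\in\mathcal L$ and $e\in\mathbb R^T$ such that

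$$(Me)_t=(A(Y-\boldsymbol\ell))_t,\qquad r<t\le T.\tag{6}$$

**Lemma 1.** *For every stable $A\in\mathcal S_{q_1}$, every $M\in\mathcal S_{q_2}$ and every $\ell\in\mathcal L$,*

$$(Y-\boldsymbol\ell)^\top\Sigma(A,M)^{-1}(Y-\boldsymbol\ell)\ge\pi_TQ_T,\qquad\text{where }\pi_T=(1-T^{-1}\log T)^{q_1}.$$

*Proof.* Replace each $\rho_j$ with $|\rho_j|>1-T^{-1}\log T$ by $\rho_j/|\rho_j|$. This gives a separated polynomial $\tilde A$. On the unit circle,

$$|1-\rho z|^2=(1-|\rho|)^2+|\rho|\,\big|1-\rho z/|\rho|\big|^2,$$

so $\pi_T|\tilde A|^2\le|A|^2$.

Let $\mathsf A$ and $\mathsf M$ consist of the rows $t>r$ of $\tilde A$ and $M$. The Toeplitz matrices $\mathsf A\Sigma\mathsf A^\top$ and $\mathsf M\mathsf M^\top$ have symbols $|\tilde AM/A|^2$ and $|M|^2$. Hence, for $y=Y-\boldsymbol\ell$,

$$y^\top\Sigma^{-1}y\ge(\mathsf Ay)^\top(\mathsf A\Sigma\mathsf A^\top)^{-1}\mathsf Ay\ge\pi_T(\mathsf Ay)^\top(\mathsf M\mathsf M^\top)^{-1}\mathsf Ay.$$

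The last quadratic form equals $\min\{\|e\|^2:\mathsf Me=\mathsf Ay\}$. □

Let $\mathcal V$ be the set of $v\in\mathbb R^T$ with $\|v\|\le T^2$ that are affine in $t$ for $t>r$. Put $n=\lceil T/\log^2T\rceil$. For $(A,M,v)\in\mathcal S_{q_1}\times\mathcal S_{q_2}\times\mathcal V$, define

$$e=M^{-1}(AY-v),\qquad G=\frac{AM_0}{MA_0}=1+\sum_{j\ge1}G_jz^j,\qquad \Gamma=\sum_{1\le j<n}G_jz^j,$$

$$V=\sum_{1\le j<n}G_j^2,\qquad u=\Gamma\eta,\qquad w=e-\eta-u.$$

**Lemma 2.** *Fix $\delta\in(0,1)$ and a nonzero $\varphi\in C_c^\infty(0,1)$. There is $C$ such that almost surely, for all large $T$ and all $(A,M,v)$,*

$$\|e\|^2-\|\eta\|^2\ge(1-\delta)^2\big(TV+\|w\|^2\big)-C\log T,\tag{7}$$

$$|\langle\eta+u,M^\top\boldsymbol\varphi\rangle|\le C\sqrt{\log T}\,\big(1+\sqrt{nV}\big)\|M^\top\boldsymbol\varphi\|.\tag{8}$$

*Proof.* First fix $(A,M,v)$ and $x>0$. Suppose that $N_k$ is adapted to a filtration and conditionally centred normal with variance at most $\nu$, and that $Z_k$ is predictable. The exponential supermartingale with parameter $\delta/\nu$ gives, with probability at least $1-e^{-x}$,

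$$2\sum Z_kN_k\ge-\delta\sum Z_k^2-2\nu x/\delta.\tag{9}$$

Let $\mathcal F_t=\sigma(\eta_j:j\le t)$. By (3), $e-G\eta$ is $\mathcal F_0$-measurable. So $w_t$ is $\mathcal F_{\max(t-n,0)}$-measurable, while $u_t$ depends only on the $\eta_j$ with $\max(t-n,0)<j<t$. Also,

$$\|\Gamma\|_{op}^2\le nV,\qquad (T-n)V\le\|\Gamma\|_F^2\le TV.$$

Outside an event of probability at most $(n+4)e^{-x}$, the following four bounds hold.

1. Since $u+w$ is predictable, (9) gives $\|e\|^2-\|\eta\|^2\ge(1-\delta)\|u+w\|^2-2x/\delta$.
2. Applying (9) to each residue class of $t$ modulo $n$ gives $2\langle u,w\rangle\ge-\delta\|w\|^2-2nVx/\delta$. A similar blocking is used by Simchowitz et al. (2018).
3. One has $\|u\|^2\ge(T-n)V-2V\sqrt{nTx}$. This follows from Lemma 1 of Laurent and Massart (2000): for $c_j\ge0$ and independent standard normal $\xi_j$, $P\big(\sum c_j(\xi_j^2-1)<-2(x\sum c_j^2)^{1/2}\big)\le e^{-x}$.
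4. For the unit vector $\psi=M^\top\boldsymbol\varphi/\|M^\top\boldsymbol\varphi\|$, the normal tail bound gives $|\langle\eta+u,\psi\rangle|\le\sqrt{2x}(1+\sqrt{nV})$.

If $x$ is a fixed multiple of $\log T$, then $nx/T\to0$. The four bounds then imply (7) and (8) at the chosen parameter.

It remains to make this uniform. Almost surely, $\|Y\|+\|\eta\|\le T$ for large $T$. Each factor of $M^{-1}$ has operator norm at most $T$, so $\|M^{-1}\|_{op}\le T^{q_2}$ and $\|M^\top\boldsymbol\varphi\|\ge T^{-q_2}\|\boldsymbol\varphi\|$. Furthermore, $M^{-1}-\tilde M^{-1}=M^{-1}(\tilde M-M)\tilde M^{-1}$.

It follows that $e$, $u$, $w$, $\sqrt V$ and $\psi$ are bounded by a fixed power of $T$. They are also Lipschitz in $(A,M,v)$, with a constant of the same kind. The parameter set has bounded dimension and diameter $O(T^2)$. For some fixed $N$, it therefore has a net of at most $T^N$ points such that moving to the nearest one changes $\|e\|^2$, $TV$, $\|w\|^2$, $\sqrt{nV}$ and $\langle\eta+u,\psi\rangle$ by at most 1.

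Take $x=(N+4)\log T$. A union bound over the net and the Borel–Cantelli lemma complete the proof. □

**Lemma 3.** *Almost surely, $\liminf_T\,(Q_T-\|\eta\|^2)/W\ge\kappa$.*

*Proof.* Choose a countable set $\Phi\subset C_c^\infty(0,1)\setminus\{0\}$ containing $L^2$-dense subsets of both $\mathcal L^\perp$ and $(D\mathcal L)^\perp$. Let $\nabla$ be the matrix of $T(1-z)$. Then $(\nabla^\top)^j\boldsymbol\varphi$ approximates the samples of $(-D)^j\varphi$ uniformly.

Fix a sample point at which the following hold for all $\varphi\in\Phi$. They do so almost surely.

- The conclusions of Lemma 2 hold for every rational $\delta$.
- $\|Y\|+\|\eta\|\le T$ for large $T$.
- $\langle\varepsilon,(\nabla^\top)^j\boldsymbol\varphi\rangle=O(\sqrt{T\log T})$ for $j\le q_1$.

Suppose that the assertion fails at this point. Along a subsequence there are $(A,M,\ell,e)$ satisfying (6), with $A$ separated and $\limsup(\|e\|^2-\|\eta\|^2)/W<\kappa$. The vector $v=AY-Me$ has norm $O(T)$ and equals $A\boldsymbol\ell$ at $t>r$, so it lies in $\mathcal V$. Further subsequences will be taken without comment. By (7),

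$$TV/W\to X_1,\qquad\|w\|^2/W\to X_2,\qquad X_1+X_2<\kappa.\tag{10}$$

*Step 1: the additional roots cancel in the limit.* One has $|G_j|\le C(j+1)^{q_2}$, and $nh$ exceeds a positive power of $T$. So, for fixed $x>0$ and uniformly in $|z|\le e^{-xh}$,

$$G(z)=1+\Gamma(z)+o(1),\qquad|\Gamma(z)|^2\le \frac V{1-|z|^2}\le\frac{Ch}{1-|z|^2}.\tag{11}$$

In particular, $G\to1$ on the open unit disc.

Write $A=\prod(1-\rho_jz)$ and $M=\prod(1-\tau_jz)$, with all $\rho_j$ and $\tau_j$ convergent. Since $A_0$ and $M_0$ are coprime, $A\to A_0U$ and $M\to M_0U$ for a polynomial $U$ of degree at most $d$. Let $k\le d$ be the multiplicity of 1 as a root of $U$. Number the roots so that $\rho_j\to1$ and $\tau_j\to1$ exactly for $j\le k$.

Let $A_2$ and $M_2$ be the products of the factors with $j>k$. Their limits do not vanish at 1, where their ratio is $A_0(1)/M_0(1)$.

For fixed $x>0$ and all $|\rho|\le1$, one has $|1-\rho e^{-xh}|\asymp h+|1-\rho|$. If $x$ is large enough, (11) gives $\frac12\le|G(e^{-xh})|\le2$. Consequently,

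$$\prod_{j\le k}\big(h+|1-\rho_j|\big)\asymp\prod_{j\le k}\big(h+|1-\tau_j|\big).\tag{12}$$

*Step 2: the filter must suppress the trend.* Put $[\rho]=T^{-1}+|1-\rho|$. Arrange that $T(1-\rho_j)$ converges for $j\le k_0$, and tends to infinity in modulus for $k_0<j\le k$.

Because $A$ is separated, eventually $|\rho_j|=1$ for $j\le k_0$. The finite limits are therefore purely imaginary. These $k_0$ values $\rho_j$ are closed under conjugation, so $A(1)=0$ when $k_0$ is odd.

Use the matrix identity $1-\rho z=(1-\rho)+\rho\nabla/T$ in every factor. It gives

$$A=\alpha\,a_T(\nabla),\qquad\alpha=A_2(1)\,T^{-k_0}\prod_{k_0<j\le k}(1-\rho_j),\qquad|\alpha|\asymp\prod_{j\le k}[\rho_j],$$

where the polynomials $a_T$ converge coefficientwise to some $a\in\mathcal A_{k_0}$. With $\beta=|M_2(1)|\prod_{j\le k}[\tau_j]$, the same expansion shows that

$$\frac{\|M^\top\boldsymbol\varphi\|}{\beta\sqrt T}\ \text{ is bounded, and tends to }\|\varphi\|_{L^2}\text{ if }T|1-\tau_j|\to\infty\text{ for all }j\le k.\tag{13}$$

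Let $\varphi\in\Phi$ be orthogonal to $\mathcal L_{k_0}$. At $t>r$, the vector $A\boldsymbol\ell=v$ samples an element of $\mathcal L_{k_0}$ with coefficients $O(T^2)$. Riemann sums of smooth, compactly supported functions converge faster than any power of $T$. Hence $\langle A\boldsymbol\ell,\boldsymbol\varphi\rangle=O(T^{-N})$ for every $N$. Since $|\alpha|\ge cT^{-d}$ and $\sqrt{T\log T}=o(T\theta)$,

$$\langle A(Y-\boldsymbol\ell),\boldsymbol\varphi\rangle=\alpha T\theta\Big(\int\varphi\,a(D)m+o(1)\Big).$$

By (6), the left side equals $\langle e,M^\top\boldsymbol\varphi\rangle$. By (8) and (10), its modulus is at most $(\sqrt{X_2}+o(1))\sqrt W\,\|M^\top\boldsymbol\varphi\|$. Using $T\theta^2=c(\varepsilon)W^{2d+1}$, one obtains

$$\sqrt{c(\varepsilon)}\,W^d\,\frac{|\alpha|}{\beta}\,\Big|\int\varphi\,a(D)m+o(1)\Big|\le\big(\sqrt{X_2}+o(1)\big)\frac{\|M^\top\boldsymbol\varphi\|}{\beta\sqrt T}.\tag{14}$$

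By (2), the integral is nonzero for some such $\varphi$. Therefore $|\alpha|/\beta\le CW^{-d}$.

*Step 3: location of the roots.* Combining the last bound with (12) gives

$$\prod_{j\le k}\frac{W[\rho_j]}{h+|1-\rho_j|}\ \prod_{j\le k}\frac{h+|1-\tau_j|}{[\tau_j]}\le CW^{k-d}.$$

Every factor on the left is at least 1. So $k=d$, and every factor is bounded.

Boundedness of the first factors means that $h+W|1-\rho_j|\le C(h+|1-\rho_j|)$. Thus $|1-\rho_j|=O(1/T)$ and $k_0=d$. Then (12) gives $|1-\tau_j|=O(h)$, and boundedness of the second factors gives $|1-\tau_j|\ge ch$.

One may therefore assume that $(1-\tau_j)/h\to\zeta_j\ne0$, with $\operatorname{Re}\zeta_j\ge0$. The polynomial $b(\zeta)=\prod_{j\le d}(\zeta+\zeta_j)$ is real, $b(0)>0$, and

$$\sqrt{c(\varepsilon)}\,W^d|\alpha|/\beta\to1/b(0).$$

By (13) and (14), $|\int\varphi\,a(D)m|\le b(0)\sqrt{X_2}\,\|\varphi\|_{L^2}$ on a dense subset of $\mathcal L_d^\perp$. By (1),

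$$X_2\ge J/b(0)^2.\tag{15}$$

If $d=0$, this already contradicts (10).

*Step 4: the price paid on the noise.* Let $d\ge1$. By Step 3, $G(e^{-xh})\to x^d/b(x)$ for every $x>0$.

Consider the step function equal to $G_j/h$ on $[jh,(j+1)h)$ for $1\le j<n$, and zero elsewhere. Its squared norm is $V/h\to X_1$. So it has a weak limit $g\in L^2(0,\infty)$ with $\|g\|^2\le X_1$. By (11), the Laplace transform of $g$ is $x^d/b(x)-1$.

The Laplace transform of an $L^2$ function belongs to the Hardy space of the right half-plane, so it has no pole on the imaginary axis. Since $b(0)\neq0$, every root of $b$ is a pole. Hence $b$ is Hurwitz. Plancherel's theorem and Proposition 1 give

$$X_1\ge I(b)\ge\frac d2\,b(0)^{1/d}.$$

Together with (15), this yields $X_1+X_2\ge\kappa$, contradicting (10). □

**Proof of Proposition 3.** (i) Since $e^\Lambda\le\bar f/f$ and $\int\bar f\le1$, this is Markov's inequality.

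(ii) *The numerator.* Put $k=\lceil W/\log^2T\rceil$. By Jackson's theorem, a $C^{d+1}$ function is within $O(k^{-d-1})$ of a polynomial of degree $k$, uniformly on $[0,1]$. Approximate $\theta m$ in this way. The Chebyshev coefficients of the approximant are bounded.

Round them, together with $\sigma$ and the coefficients of $A_0$ and $M_0$, to the grid. For large $T$ this gives $f^\circ\in\mathcal G_k$, whose spectral density is $1+O(T^{-2})$ times that of $f_0$. Hence

$$\mathrm{KL}(f_0,f^\circ)\le CT\theta^2k^{-2d-2}+o(1)\to0.\tag{16}$$

By Pinsker's inequality, $f^\circ(Y)\ge f_0(Y)/2$ with probability tending to one. The weight of $f^\circ$ in $\bar f$ is $e^{-O(k\log T)}$. Therefore

$$\log\bar f(Y)\ge\log f_0(Y)-o_P(W).$$

*The denominator.* Fix $\delta\in(0,1)$, and define $y_T$ by

$$T(1+y_T)=\|\eta\|^2+2(1-\delta)K_T.$$

Then $y_T=O_P(T^{-1/2}+h)$. By Lemmas 1 and 3, with probability tending to one, all the quadratic forms in Lemma 1 are at least $T(1+y_T)$. Maximizing over the innovation variance and using $\det\Sigma\ge1$ gives

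$$\sup_{f\in\mathcal N_T}\log f(Y)\le-\frac T2\big(\log2\pi+1+\log(1+y_T)\big).$$

By (4), $\log f_0(Y)\ge-\frac T2\log2\pi-\frac12\|\eta\|^2-O_P(1)$. Since $\log(1+y)\ge y-y^2$ near zero,

$$\log f_0(Y)-\sup_{f\in\mathcal N_T}\log f(Y)\ge(1-\delta)K_T-O_P(1+Wh).$$

As $h\to0$ and $\delta$ is arbitrary, $\Lambda\ge(1-o_P(1))K_T$.

*The reverse inequality.* With $f_T$ from Proposition 2, $\Lambda\le\log(\bar f/f_0)+\log(f_0/f_T)$. The first term is bounded above in probability, by Markov's inequality. The second is at most $(1+\delta)K_T$ with probability tending to one. □

### Proof of Theorems 1, 2, 3 and 4

**Proof of Theorem 1.** By Proposition 3(i), $E|\hat{\mathcal I}\setminus\mathcal I|\le s/T$. So $P(|\hat{\mathcal I}\setminus\mathcal I|\ge s)\le1/T$. Since $\log T=o(K_T)$, Proposition 3(ii) shows that each of the finitely many signals is retained with probability tending to one. □

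**Proof of Theorem 2.** (i) Take $f_T$ from Proposition 2, with $\delta/2$ in place of $\delta$. Let $P_*$ be the law under which all the series have density $f_T$. Then $dP_i/dP_*=(f_0/f_T)(Y_i)$, and $\sum_iP_*(i\in\tilde{\mathcal I})\le s$. For every $x$, it follows that

$$\frac1p\sum_iP_i(i\in\tilde{\mathcal I})\le P_{f_0}\big(\log(f_0/f_T)>x\big)+e^x\frac sp.\tag{17}$$

Both terms tend to zero for $x=(1+\delta/2)K_T$.

(ii) Choose $T_1<T_2<\cdots$ so that the corresponding dimensions satisfy $p_j\ge2p_{j-1}$, with $p_0=1$. Give the series with indices in $(p_{j-1},p_j]$ the trend and the ARMA parameters of $f_{T_j}$.

At $T=T_j$, equivariance shows that the probability of retaining the signal is unchanged when the signal is exchanged with any series of this block. Apply the argument for (17) to the block together with index 1, leaving the other series as they are. There are at least $p_j/2$ such positions, so the bound still tends to zero. □

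**Proof of Theorem 3.** Choose any sequence $W\ge T^{2/3}$ with $\log(p/s)=o(W)$ and $W=o(T)$. In the proof of the lower bound on $\Lambda$, the identity $T\theta^2=c(\varepsilon)W^{2d+1}$ was used twice.

In (14), only the inequality "$\ge$" is needed, and it holds here for large $T$. In (16), the bound becomes $O(TW^{-2}\log^4T)+o(1)$, which tends to zero. So the same proof gives $\Lambda\ge(\kappa/2-o_P(1))W$, and (2.1) follows as in Theorem 1.

For the converse, let $f_T$ have the errors of the signal and zero trend. Under $f_0$, the variable $\log(f_0/f_T)$ is normal, with mean and variance $O(T)$. Now apply (17). □

**Proof of Theorem 4.** *Impossibility.* For $\xi\in\mathbb R^2$, let $f_\xi$ be the density of

$$\varepsilon_t+\xi_1\cos(\omega t/T)+\xi_2\sin(\omega t/T),\qquad 1\le t\le T.$$

Let $f^*$ be the mixture of the $f_\xi$ over a standard normal $\xi$. For fixed $T$, it is a limit of null densities, as follows. Put $A_1(z)=(1-\rho e^{i\omega/T}z)(1-\rho e^{-i\omega/T}z)$ with $0<\rho<1$, and consider the symbol

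$$\sigma^2|M_0/A_0|^2\big(1+v|A_1|^{-2}\big),$$

where $v>0$ is chosen so that the added term has variance one. By the Fejér–Riesz theorem, $|A_1|^2+v$ is a constant times $|M_1|^2$ for some $M_1\in\mathcal S_2$. Since $d\ge2$, the symbol defines an element of $\mathcal N_T$ with zero trend.

As $\rho\uparrow1$, the added spectral mass concentrates symmetrically at $\pm\omega/T$. The added covariance at lag $j$ thus tends to $\cos(\omega j/T)$. Hence some $f_T\in\mathcal N_T$ is within total variation distance $1/(pT)$ of $f^*$.

Now restrict the mixture to the disc of radius $T^{-1/2}$ centred at $(0,a_0)$, where the normal density is bounded below. Average $\log(f_\xi/f_0)$ uniformly over this disc. The part that is linear in $\xi-(0,a_0)$ cancels, and the quadratic part is $O(1)$. Jensen's inequality gives $f_0\le CTf^*$ everywhere.

Apply (17) with $f^*$ and $e^x=CT$, and then replace $f^*$ by $f_T$. The left side of (2.2) is at most $CTs/p+1/T$, which tends to zero.

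*Attainment.* Fix a small $\beta>0$ and put $n=\lfloor\beta T\rfloor$. For $0\le x\le1-3\beta$, define

$$Z(x)=\frac1n\sum_{t=\lfloor xT\rfloor+1}^{\lfloor xT\rfloor+n}\big(Y_t-2Y_{t+n}+Y_{t+2n}\big).$$

For the signal, $Z(x)$ has variance $O(1/T)$. Its mean tends to a fixed nonzero multiple of $\sin(\omega(x+3\beta/2))$. Choose $x_1$ and $x_2$ at which these limits have different moduli, and put $U_\pm=Z(x_1)\pm Z(x_2)$. The means $\mu_\pm$ of $U_\pm$ for the signal are known and bounded away from zero.

Choose $R\to\infty$ with $R=o(\sqrt T)$ and $R^2p/(sT)\to0$. Retain a series if $|U_\pm-\mu_\pm|\le R/\sqrt T$ for both signs. The signal is then retained with probability tending to one.

For a null series, $Z(x_1)$ and $Z(x_2)$ are centred and jointly normal. By stationarity they have equal variances, so $U_+$ and $U_-$ are independent. A centred normal density is at most $1/|y|$ at the point $y$, whatever its variance. A null series is therefore retained with probability at most $CR^2/T$. The expected number of retained null series is $o(s)$, and (2.1) follows from Markov's inequality. □
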